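# Set-Valued Prediction for All (1/x)-Convex Utilities at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued predictions are commonly obtained in two steps: class probabilities are estimated, and a user then selects the set with the highest expected utility. We ask how much data is needed for one estimate to serve all users. Given $N$ probabilistic classifiers, all possibly misspecified, and $n$ independent examples, we construct in polynomial time a single randomized probabilistic classifier. With high probability, simultaneously for all non-increasing $(1/x)$-convex utilities, it is as good as the best of the $N$ classifiers for that utility, up to an error $O(\log n\sqrt{\log(nN)/n})$. This error does not depend on the number of classes $K$, and it is optimal up to logarithmic factors in $n$. The convexity assumption cannot be dropped. If the utilities may violate it at a single set size, the worst-case error is at least of order $\min\{1,\sqrt{K/n}\}$, already for $N=2$. For arbitrary non-increasing utilities we match this lower bound up to logarithms. A condition that was introduced to speed up inference thus also governs the statistical cost of choosing the utility after training.

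**Keywords:** Set-valued prediction · Multi-class classification · Expected utility maximization · Omniprediction

## 1 Introduction

A classifier that is unsure about an instance can return several candidate classes. How many candidates are useful depends on who receives them. A screening laboratory may be able to follow up twenty diagnoses, while a physician can examine only three. It is therefore attractive to train one probability model and let every user derive sets from it with his or her own utility function.

Mortier et al. (2021) showed how to carry out the second step efficiently. For the first step, they bound the regret by twice the $L_1$ error of the estimated probabilities. That bound says little when the model is misspecified. It also says little when there are many classes, because a small $L_1$ error requires a sample size proportional to their number, even if there is only one instance. In this paper we give a guarantee that has neither limitation.

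Formally, examples $(x,y)$ are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. A *forecast* $p$ is a list of all classes, with probabilities that sum to one and do not increase along the list. We write $P_p(s)$ for the total probability of the first $s$ classes. This sequence is concave, and $P_p(0)=0$. A *probabilistic classifier* maps instances to forecasts, possibly at random. Given functions on $\mathcal X$ are assumed to be measurable.

### 1.1 Utility maximization with estimated probabilities

A *utility* is a sequence $1\ge g(1)\ge\dots\ge g(K)\ge0$ with $g(1)>0$. For convenience we put $g(0)=1$. A set-valued classifier $h$ has expected utility

$$U_g(h)=\mathbb E\big[g(|h(x)|)\,\mathbf 1\{y\in h(x)\}\big].$$

Given a forecast $p$, a user with utility $g$ predicts its first $s_g(p)$ classes, where

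$$s_g(p)=\text{the largest maximizer of } g(s)P_p(s)\text{ over }1\le s\le K. \tag{1}$$

This set would be Bayes-optimal if $p$ were the true conditional distribution. For a probabilistic classifier $q$, we write $U_g(q)$ for the expected utility of applying (1) to $q(x)$. The expectation includes any randomization of $q$.

Suppose that classifiers $q_1,\dots,q_N$ are available. Different users may prefer different ones. We want to learn one classifier $\hat p$, without knowing $g$, for which

$$\sup_{g\in\mathcal G}\Big(\max_{j\le N}U_g(q_j)-U_g(\hat p)\Big) \tag{2}$$

is small for a large family $\mathcal G$. In the terminology of Gopalan et al. (2022), $\hat p$ should be an *omnipredictor*. The supremum is taken after training, so the users may choose their utilities after seeing $\hat p$.

### 1.2 Contributions and outline

We determine the optimal worst-case value of (2), over randomized classifiers and up to logarithmic factors. Values larger than one are to be read as a constant.

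| Family $\mathcal G$ | Optimal error, $N\ge2$ |
|---|---|
| The $F_1$-measure alone | $\tilde\Theta\big(\sqrt{\log N/n}\big)$ |
| All $(1/x)$-convex utilities | $\tilde\Theta\big(\sqrt{\log N/n}\big)$ |
| Utilities that violate $(1/x)$-convexity at no more than one size | $\tilde\Theta\big(\sqrt{(K+\log N)/n}\big)$ |
| All utilities | $\tilde\Theta\big(\sqrt{(K+\log N)/n}\big)$ |

In the first two rows the hidden factors depend on $n$ only. The second row is the main result. It concerns a family with $K$ free parameters and exponentially many possible predictions, in which optimal sets can have any size. Serving this whole family costs only logarithmically more than serving one known utility.

Section 2 states the results and proves the central decomposition and the lower bounds. Section 3 gives the algorithm and completes the proof of the main theorem. Related work is discussed in Section 4. The upper bound for arbitrary utilities is proved in the appendix.

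## 2 Theoretical results

We first treat $(1/x)$-convex utilities, and then examine how the answer changes with the family. All constants, including those in $O(\cdot)$, are absolute.

### 2.1 General results

**Definition 1** (Mortier et al., 2021). A utility $g$ is *$(1/x)$-convex* if

$$\frac{2}{g(s)}\le\frac1{g(s-1)}+\frac1{g(s+1)} \tag{3}$$

for all $2\le s\le K-1$ with $g(s+1)>0$.

The family contains precision $1/s$, recall, all $F_\beta$-measures $(1+\beta^2)/(\beta^2+s)$, the commonly used credal utilities, and all concave utilities. Since we allow zeros, it also contains top-$k$ accuracy for every $k$.

The following lemma restates the stopping criterion of Mortier et al. (2021, Theorem 2).

**Lemma 1.** *Let $g$ be $(1/x)$-convex and $2\le k\le K$. Then*

$$s_g(p)\ge k\iff \frac{P_p(k)}{P_p(k-1)}\ge\frac{g(k-1)}{g(k)},$$

*where the last ratio is $\infty$ if $g(k)=0$.*

*Proof.* A size with $g(s)=0$ is never a maximizer, so consider only sizes with $g(s)>0$. Put $V(s)=g(s)P_p(s)$, and suppose that $V(k)<V(k-1)$. The sequence $P_p(s)-V(k)/g(s)$ is concave, positive at $k-1$ and zero at $k$. It is therefore negative at $k+1$, which means that $V(k+1)<V(k)$. Thus, once $V$ decreases strictly, it continues to do so. Hence $s_g(p)\ge k$ if and only if $V(k)\ge V(k-1)$. ∎

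Whether a set has at least $k$ elements is therefore decided by thresholding a statistic that does not depend on $g$. We can compete with every rule that has this property.

**Definition 2.** A *template* consists of a ranking of the classes for each instance, given by a bijection $r(x,\cdot):\mathcal Y\to\{1,\dots,K\}$, and of real functions $z_1,\dots,z_K$ on $\mathcal X$. A *comparator* of the template is a classifier

$$h(x)=\{c:r(x,c)\le s(x)\},\qquad s(x)\in\{0,\dots,K\},$$

such that every set $\{x:s(x)\ge k\}$, $k\geq1$, has the form $\{z_k\ge\theta_k\}$ or $\{z_k>\theta_k\}$ with $\theta_k\in[-\infty,\infty]$.

A deterministic probabilistic classifier $q$ gives three templates, each with the ranking of $q$.

- With $z_1=0$ and $z_k=P_q(k)/P_q(k-1)$, the comparators include rule (1) for every $(1/x)$-convex utility, by Lemma 1.
- With $z_k=P_q(k)-P_q(k-1)$, they include every threshold on class probabilities.
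- With $z_k=-P_q(k-1)$, they include every threshold on cumulative probability.

Any fixed set-valued classifier $h$ is also a comparator: rank the elements of $h(x)$ first and take $z_k=|h(x)|$.

**Theorem 1.** *There is an algorithm that takes $N$ templates and $3n$ independent examples, $n\ge4$, and returns a randomized probabilistic classifier $\hat p$ with the following property. For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$U_g(\hat p)\ge U_g(h)-\varepsilon_n\qquad\text{and}\qquad\Big|U_g(\hat p)-\mathbb E\max_s g(s)P_{\hat p(x)}(s)\Big|\le\varepsilon_n$$

*hold simultaneously for all $(1/x)$-convex $g$ and all comparators $h$ of the templates, where*

$$\varepsilon_n=O\Big(\log n\,\sqrt{\frac{\log(nN/\delta)}{n}}\Big).$$

*Training and prediction take a number of real arithmetic operations and template evaluations that is polynomial in $n$, $N$ and $K$.*

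In particular, the theorem bounds (2). It also covers top-$k$ prediction and both thresholding rules, even if these are tuned on $\mathcal D$ separately for each user. The second inequality says that the utility which $\hat p$ promises is, on average, the utility it delivers.

The proof compares actual frequencies with believed ones. Let $\pi$ be a random probability vector on $\mathcal Y$ that is conditionally independent of $y$ given $x$. A *test* is a function $\phi(x,\pi,c)\in[0,1]$. We write $\langle\pi,\phi\rangle=\sum_c\pi(c)\phi(x,\pi,c)$ and

$$A(\phi)=\mathbb E\,\phi(x,\pi,y),\qquad B(\phi)=\mathbb E\,\langle\pi,\phi\rangle .$$

Given $\kappa>0$, we call $\phi$ *accurate* if

$$|A(\phi)-B(\phi)|=O\big(\sqrt{\kappa B(\phi)}+\kappa\big). \tag{4}$$

Accuracy is preserved when $\phi$ is multiplied by a number in $[0,1]$, and when $A(\phi)$ and $B(\phi)$ change by $O(\kappa)$. It implies $A(\phi)\le2B(\phi)+O(\kappa)$.

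The next lemma is the central step. It controls the payoff under an arbitrary utility through tests that involve only four set sizes each. Think of $v_k$ as the indicator of the first $k$ classes, and of $\sigma$ as the chosen size.

**Lemma 2.** *Let $0\in\Sigma\subseteq\{0,\dots,K\}$. Let $v_k$, $k\in\Sigma$, be tests that are non-decreasing in $k$, with $v_0=0$, and let $\sigma=\sigma(x,\pi)\in\Sigma$. Assume that all tests*

$$\mathbf 1\{k_1\le\sigma\le k_2\}\,(v_{k_4}-v_{k_3}),\qquad k_1,\dots,k_4\in\Sigma,\quad k_3\le k_4, \tag{5}$$

*are accurate. For a utility $g$ and $j\ge0$, define*

$$a_j=2^{-j}\lfloor2^jg(\sigma)\rfloor,\qquad \sigma_j=\max\{k\in\Sigma:g(k)\ge a_j\},\qquad w_j=a_jv_{\sigma_j},$$

*and let $M=\mathbb E\max_{k\in\Sigma}g(k)\langle\pi,v_k\rangle$. Then for every $J\ge0$ we have $w_J\ge g(\sigma)v_\sigma-2^{-J}$ pointwise, $B(w_J)\le M$, and*

$$|A(w_J)-B(w_J)|\le M-B(w_J)+O\big((J+1)\sqrt\kappa+2^J\kappa\big). \tag{6}$$

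*Proof.* The values $a_j$ are non-decreasing in $j$, and the sizes $\sigma_j$ are non-increasing and at least $\sigma$. Since $a_J>g(\sigma)-2^{-J}$, the pointwise bound follows. Since $a_J\le g(\sigma_J)$, the quantity

$$\gamma=\max_{k\in\Sigma}g(k)\langle\pi,v_k\rangle-\langle\pi,w_J\rangle$$

is non-negative. Its mean is $\bar\gamma=M-B(w_J)$.

Put $a_{-1}=0$, $\sigma_{-1}=\sigma_0$ and $w_{-1}=0$. For $0\le j\le J$,

$$w_j-w_{j-1}=(a_j-a_{j-1})\,v_{\sigma_j}-a_{j-1}\,(v_{\sigma_{j-1}}-v_{\sigma_j}). \tag{7}$$

The first term is at most $2^{-j}$. The second term vanishes for $j=0$. For $j\ge1$, we use $a_{j-1}\le g(\sigma_{j-1})$ and $\sigma_j\ge\sigma_J$ to obtain

$$a_{j-1}\langle\pi,v_{\sigma_{j-1}}-v_{\sigma_j}\rangle\le\max_kg(k)\langle\pi,v_k\rangle-a_{j-1}\langle\pi,v_{\sigma_J}\rangle\le\gamma+(a_J-a_{j-1})\le\gamma+2^{1-j}.$$

Now split both terms of (7) according to the value of $a_j$. There are at most $2^j+1$ values. Each corresponds to an event $\{k_1\le\sigma\le k_2\}$, on which $a_{j-1}$, $\sigma_j$ and $\sigma_{j-1}$ are constant. So (7) is a signed sum of at most $2^{j+2}$ accurate tests, whose $B$-values add up to at most $3\cdot2^{-j}+\bar\gamma$. By (4) and the Cauchy–Schwarz inequality, level $j$ contributes

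$$O\Big(\sqrt{2^j\kappa\,(2^{-j}+\bar\gamma)}+2^j\kappa\Big)=O\big(\sqrt\kappa+\sqrt{2^j\kappa\bar\gamma}+2^j\kappa\big)$$

to $|A(w_J)-B(w_J)|$. The sum over $j$ is $O((J+1)\sqrt\kappa+\sqrt{2^J\kappa\bar\gamma}+2^J\kappa)$. By the inequality of arithmetic and geometric means, the middle term, including its constant, is at most $\bar\gamma+O(2^J\kappa)$. ∎

At level $j$ there are about $2^j$ tests, but their total believed mass is only about $2^{-j}$. If that mass is larger, then enlarging the set would have paid off, and the term $M-B(w_J)$ absorbs the excess. Convexity plays no role in Lemma 2. Its role, through Lemma 1, is to keep the number of different tests (5) small.

### 2.2 Considerations w.r.t. the family of utility functions

The rate in Theorem 1 cannot be improved beyond logarithmic factors, even for one known utility.

**Theorem 2.** *Let $K,N\ge2$, and let $g$ be the $F_1$-measure. There are $N$ probabilistic classifiers such that, for every learning algorithm using $n$ examples and for some $\mathcal D$,*

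$$\mathbb E\big[\max_jU_g(q_j)-U_g(\hat p)\big]=\Omega\big(\min\{1,\sqrt{\log N/n}\}\big).$$

*Proof.* We begin with a standard testing bound, which is also needed below. Let $x$ be uniform on $\{1,\dots,m\}$, let $\tau$ be uniform on $\{\pm1\}^m$, and put

$$\epsilon=\tfrac1{30}\min\{1,\sqrt{m/n}\}.$$

Suppose that at instance $i$, the label is generated in a fixed way from a coin with success probability $a+\epsilon\tau_i$, where $a\in\{1/2,2/3\}$. The Kullback–Leibler divergence of the coin with $\tau_i=1$ from the coin with $\tau_i=-1$ is at most $18\epsilon^2$. By Pinsker's inequality, flipping $\tau_i$ changes the law of the sample in total variation by at most

$$3\epsilon\sqrt{n/m}\le 1/10. \tag{8}$$

Take $m=\lfloor\log_2N\rfloor$ and $a=2/3$. Let the label be $1$ on success and $2$ otherwise. Include all $2^m$ classifiers that forecast, at each instance, either the point mass on class $1$ or the uniform distribution on $\{1,2\}$. Rule (1) turns these forecasts into the sets $\{1\}$ and $\{1,2\}$, so one of the classifiers is Bayes-optimal.

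At instance $i$, predicting $\{1\}$ loses $\epsilon$ if $\tau_i=-1$. Predicting any other set loses at least $\epsilon$ if $\tau_i=1$. By (8), one of these mistakes occurs with probability at least $0.45$. ∎

We now show that one violation of (3) makes the number of classes matter. The utilities in the proof are $(1/x)$-convex on small sets, and they offer a reject option with reward $1/2$.

**Theorem 3.**

*(a) Let $K\ge40$, and let $\mathcal G$ consist of the utilities with values in $[1/2,1]$ that violate (3) for exactly one $s$. For every $n$ there are two probabilistic classifiers such that, for every learning algorithm using $n$ examples and for some $\mathcal D$, the expectation of (2) is $\Omega(\min\{1,\sqrt{K/n}\})$.*

*(b) Let $\mathcal G$ consist of all utilities, and let $q_1,\dots,q_N$ be deterministic. From $2n$ examples, $n\geq4$, one can learn a randomized classifier for which, with probability at least $1-\delta$, (2) is at most*

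$$O\Big(\sqrt{\frac{K\log(nK)+\log(N/\delta)}{n}}\Big).$$

*Proof of (a).* Use the setting of (8) with $m=\lfloor K/40\rfloor$ and $a=1/2$. On success the label is $1$, and otherwise it is uniform on $\mathcal Y$. Call a size *small* if it is at most $2m$, and put $\zeta=\epsilon/(100K^2)$.

*The utilities.* For $b\in\{\pm1\}^{2m}$, define $g_b=1/f_b$, where

$$f_b(s)=\begin{cases}1+s/K+\zeta\,(s^2-b_s/4)&\text{if }s\le2m,\\2&\text{if }s>2m.\end{cases}$$

This sequence is non-decreasing and lies in $[1,2]$. Its second differences are at least $\zeta$ inside the small range, and the second difference at $2m$ is positive. So (3) fails exactly at $s=2m+1$.

The full set has value $1/2$ under every forecast, and no other large set has a higher value. Hence

$$s_{g_b}(p)\text{ is small}\iff P_p(s)>f_b(s)/2\ \text{ for some }s\le2m, \tag{9}$$

and otherwise $s_{g_b}(p)=K$. Each of the $2m$ conditions in (9) depends on a single bit of $b$.

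*The classifiers.* For $k\le2m$, let $p_k$ list the classes in their natural order, with

$$P_{p_k}(s)=\min\Big\{1,\ \tfrac12\big(1+s/K+\zeta(2ks-k^2)\big)\Big\}\qquad(s\ge1).$$

Together with $P_{p_k}(0)=0$, this is a non-decreasing concave sequence that ends at $1$, so $p_k$ is a forecast. For $p_k$, the condition in (9) reads $(s-k)^2<b_s/4$. Thus $s_{g_b}(p_k)=k$ if $b_k=1$, and $s_{g_b}(p_k)=K$ otherwise.

The two classifiers are $q_+(i)=p_{2i-1}$ and $q_-(i)=p_{2i}$. Draw a uniform sign $\omega$, independent of everything else, and choose

$$b_{2i-1}=\omega\tau_i,\qquad b_{2i}=-\omega\tau_i .$$

Under $g_b$, the classifier $q_\omega$ predicts a small set at instance $i$ exactly when $\tau_i=1$.

*The payoffs.* At instance $i$, a set of size $s$ contains the label with probability at most

$$\tfrac12(1+s/K)+\epsilon\tau_i(1-s/K),$$

with equality if it contains class $1$. For small $s$, the ratio $(1-s/K)/(1+s/K)$ lies in $[0.9,1]$. Moreover, $g_b(s)$ differs from $1/(1+s/K)$ by at most $0.01\epsilon$. We obtain the following bounds.

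- If $\tau_i=1$, then $q_\omega$ earns at least $1/2+0.89\epsilon$, and no small set earns more than $1/2+1.01\epsilon$.
- If $\tau_i=-1$, then $q_\omega$ earns $1/2$, and no small set earns more than $1/2-0.89\epsilon$.

Call a forecast *wrong* at $i$ if it yields a small set when $\tau_i=-1$, or the full set when $\tau_i=1$. Its regret against $q_\omega$ is at least

$$0.89\epsilon\,\mathbf 1\{\text{wrong}\}-0.12\epsilon\,\mathbf 1\{\tau_i=1\}. \tag{10}$$

*Every forecast is wrong in some case.* Fix the signs other than $\tau_i$, and fix a forecast at $i$. Suppose that it is not wrong for $(\omega,\tau_i)=(1,-1)$, nor for $(\omega,\tau_i)=(-1,-1)$. Then all conditions in (9) fail in both cases.

Consider the case $(1,1)$. The bits $b_{2i-1},b_{2i}$ are the same as in the case $(-1,-1)$, and all other bits are the same as in the case $(1,-1)$. So all conditions fail again, and the forecast is wrong. Every forecast is therefore wrong in at least one of the four cases.

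The law of $\hat p(i)$ does not depend on $\omega$. By (8), it changes by at most $1/10$ in total variation when $\tau_i$ is flipped. Hence $\hat p(i)$ is wrong with probability at least $0.9/4$, and the mean of (10) is at least $0.14\epsilon$. Averaging over $i$, and replacing the average over $\omega$ by a supremum over utilities, proves the claim for some $\tau$. ∎

Part (b) is proved in the appendix. The $(1/x)$-convex family and the family in part (a) both have of the order of $K$ free parameters, so counting parameters does not explain the difference between them. With a reject option, an arbitrarily small change in $g$ can move the optimal set from a small size to the full set. It can do so independently at of the order of $K$ instances.

## 3 Algorithmic solution

We split the data into three parts of size $n$. The first two determine a family of $(nN)^{O(1)}$ tests. The third is used to learn a random vector $\pi$ for which all these tests are accurate. The forecast $\hat p(x)$ is a flattened version of $\pi$. Throughout this section,

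$$\kappa=\frac{\log(nN/\delta)}{n}.$$

### 3.1 Tests for the comparators

Let the *grid* $S$ consist of $0$, $K$ and all ranks $r(x,y)$, where $r$ ranges over the templates and $(x,y)$ over the first part of the data. Then $|S|\le nN+2$.

For each template, let $\mathcal E$ consist of $\emptyset$, $\mathcal X$ and the events $\{x:z_k(x)\ge z_k(x')\}$, where $k\in S\setminus\{0\}$ and $x'$ is an instance in the second part. We include the tests

$$\mathbf 1\{x\in E\setminus E'\}\,\mathbf 1\{k<r(x,c)\le k'\},\qquad E,E'\in\mathcal E,\quad k,k'\in S. \tag{11}$$

**Lemma 3.** *With probability at least $1-\delta/2$, the following statements hold for all templates.*

1. *For consecutive grid points $k<k'$, we have $\Pr(k<r(x,y)<k')=O(\kappa)$.*
2. *For $k\in S\setminus\{0\}$, every event $\{z_k\ge\theta\}$ or $\{z_k>\theta\}$ differs from a member of $\mathcal E$ by an event of probability $O(\kappa)$.*

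*Proof.* Take $n$ independent copies of a real random variable, written as a non-decreasing function of a uniform variable. An interval of probability greater than $\rho$ pulls back to an interval of length greater than $\rho$. The latter contains one of at most $2/\rho$ fixed cells of length $\rho/2$. So the probability that some interval of probability greater than $\rho$ contains no copy is at most $(2/\rho)e^{-n\rho/2}$.

Apply this, with $\rho$ a large multiple of $\kappa$, to the $N$ variables $r(x,y)$. Then condition on $S$ and apply it to the at most $N|S|$ variables $z_k(x)$. The first statement is immediate. For the second, raise the threshold to the smallest sample value in the event, or use $\emptyset$ if there is none. The part that is removed corresponds to an interval without sample values. ∎

### 3.2 Flattening a probability vector

Tests for the learner's own sets could involve all $K$ sizes. We avoid this by making the forecast uniform between grid points.

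Given a probability vector $\pi$, sort the classes by decreasing probability, breaking ties by index. For $k\in S$, let $v_k(\pi,c)$ indicate whether $c$ is among the first $k$ classes. Extend $v_t$ to real $t\in[0,K]$ by linear interpolation between consecutive grid points. Then

$$\Pi(t)=\langle\pi,v_t\rangle$$

is concave. At a grid point $k$, it is the largest $\pi$-probability of any $k$ classes.

Let $\bar P$ be the least concave majorant of the points $(k,\lfloor n\Pi(k)\rfloor/n)$, $k\in S$. It is non-decreasing and linear between consecutive grid points, with $\bar P(0)=0$ and $\bar P(K)=1$. Furthermore,

$$\Pi-1/n\le\bar P\le\Pi. \tag{12}$$

The *flattened forecast* of $\pi$ is obtained in two steps. First, shuffle the sorted classes uniformly at random within each block $(k,k']$ between consecutive grid points. Second, give probability $\bar P(s)-\bar P(s-1)$ to the class in position $s$.

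The probability that class $c$ lands among the first $s$ positions is then $v_s(\pi,c)$. The size chosen by rule (1) does not depend on the shuffle, and we denote it by $s_g(\bar P)$.

**Lemma 4.** *There is a family $\mathcal E_0$ of $(nN)^{O(1)}$ sets of probability vectors that contains $\{\pi:s_g(\bar P)\ge k\}$ for every $(1/x)$-convex $g$ and every integer $k$.*

*Proof.* For $k\le1$ or $k>K$, the set is the whole simplex or empty. Otherwise, consider the interval between consecutive grid points that contains $[k-1,k]$. On it, $\bar P(t)=\alpha+\beta t$ with $\alpha,\beta\ge0$, not both zero. The ratio

$$\frac{\bar P(k)}{\bar P(k-1)}=1+\frac{\beta}{\alpha+\beta(k-1)}$$

is an increasing function of $\beta/\alpha\in[0,\infty]$. By Lemma 1, our set is an upper level set of $\beta/\alpha$.

The line $\alpha+\beta t$ passes through two points of $S\times\{0,1/n,\dots,1\}$. So $\beta/\alpha$ takes at most $|S|^2(n+1)^2$ values, and there are fewer than $|S|$ intervals. Let $\mathcal E_0$ consist of all these level sets and the two trivial sets. ∎

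Let $S'$ be obtained by dividing each interval between consecutive grid points into $n$ equal parts. If $\tilde t$ is the largest point of $S'$ with $\tilde t\le t$, then

$$0\le v_t-v_{\tilde t}\le1/n. \tag{13}$$

For $t\in S'$ and $1\le i\le n$, define

$$\ell_{t,i}(\pi)=\min\{t'\in[0,t]:\Pi(t)-\Pi(t')\le2/i\}.$$

For all $E,E'\in\mathcal E_0$, all $t'\le t$ in $S'$ and all $i\le n$, we include the tests

$$\mathbf 1\{\pi\in E\setminus E'\}\,(v_t-v_{t'}) \tag{14}$$

and

$$\mathbf 1\{\pi\in E\setminus E'\}\,(v_t-v_{\ell_{t,i}(\pi)}). \tag{15}$$

The family $\Phi$ of all tests (11), (14) and (15) has $(nN)^{O(1)}$ members.

### 3.3 Training against a finite family of tests

This step is a form of defensive forecasting (Vovk et al., 2005), close to the algorithm of Noarov et al. (2025). We give a proof of the version that we need.

Let $\Lambda=\{\pm2^{-i}:3\le i\le3+\lceil\log_2n\rceil\}$, and start with weights $Z_{\phi,\lambda}=1$ for $\phi\in\Phi$ and $\lambda\in\Lambda$. For $t=1,\dots,n$, do the following.

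1. Define
$$F_t(x,\pi,c)=\frac{\sum_{\phi,\lambda}Z_{\phi,\lambda}\,\lambda\,\phi(x,\pi,c)}{\sum_{\phi,\lambda}Z_{\phi,\lambda}}.$$
2. For any instance $x$, define $\mu_t(x)$ as the uniform distribution on $\pi^1,\dots,\pi^R$. Here $R=\lceil2n^2\ln K\rceil$, the vector $\pi^1$ is uniform, and
$$\pi^{i+1}(c)\propto\pi^i(c)\exp\Big(\sqrt{2\ln K/R}\;F_t(x,\pi^i,c)\Big).$$
3. Read the next example $(x_t,y_t)$, and multiply each $Z_{\phi,\lambda}$ by $1+\lambda\xi_t(\phi)$, where
$$\xi_t(\phi)=\mathbb E_{\pi\sim\mu_t(x_t)}\big[\phi(x_t,\pi,y_t)-\langle\pi,\phi\rangle\big].$$

At a new instance $x$, draw $t$ uniformly from $\{1,\dots,n\}$, and then draw $\pi$ from $\mu_t(x)$. The output $\hat p(x)$ is the flattened forecast of $\pi$. From now on, $A$ and $B$ refer to this $\pi$, with the training data held fixed.

**Lemma 5.** *Let $\Phi$ be any finite family of tests that is fixed before these $n$ examples are drawn, and put $\kappa'=\log(n|\Phi|/\delta)/n$. With probability at least $1-\delta/2$, all $\phi\in\Phi$ satisfy*

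$$|A(\phi)-B(\phi)|=O\big(\sqrt{\kappa'B(\phi)}+\kappa'\big).$$

*Proof.* For any sequence of $R$ gain vectors in $[-1,1]^K$, exponential weights with the step size above has average regret at most $\sqrt{2\ln K/R}\le1/n$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for all $x$ and $c$,

$$\mathbb E_{\pi\sim\mu_t(x)}\big[F_t(x,\pi,c)-\langle\pi,F_t\rangle\big]\le1/n .$$

The total weight therefore grows by a factor of at most $1+1/n$ per round, and every final weight is at most $e|\Phi||\Lambda|$.

Fix $\phi$ and $\lambda$, and let $\mathbb E_t$ denote expectation given the earlier examples. The product

$$\prod_{t=1}^n\frac{(1+\lambda\xi_t)^{-1}}{\mathbb E_t(1+\lambda\xi_t)^{-1}}$$

has mean one. By Markov's inequality, a union bound and the bound on the final weights, with probability at least $1-\delta/2$ all pairs $(\phi,\lambda)$ satisfy

$$-\sum_t\ln\mathbb E_t(1+\lambda\xi_t)^{-1}=O(n\kappa')$$

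as an upper bound. We have $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, and $-\ln u\ge1-u$ for $u>0$. So the left-hand side is at least $\sum_t(\lambda\mathbb E_t\xi_t-2\lambda^2\mathbb E_t\xi_t^2)$.

Write $A=A(\phi)$ and $B=B(\phi)$. The average of $\mathbb E_t\xi_t$ over $t$ is $A-B$. Since $\xi_t^2\le|\xi_t|$, the average of $\mathbb E_t\xi_t^2$ is at most $A+B$. Using both signs, we obtain for each positive $\lambda\in\Lambda$

$$|A-B|\le2\lambda(A+B)+O(\kappa'/\lambda).$$

As $A+B\le2B+|A-B|$ and $\lambda\le1/8$, this gives $|A-B|=O(\lambda B+\kappa'/\lambda)$. Finally, choose the largest $\lambda\in\Lambda$ that does not exceed $\min\{1/8,\sqrt{\kappa'/B}\}$. It exists because $\kappa'\ge1/n$ and $B\le1$. ∎

### 3.4 Proof of Theorem 1

The running time is polynomial because $|\Phi|$ and $R$ are, and because evaluating a test requires only template evaluations, sorting and a planar convex hull.

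We may assume that $\kappa<1$. Put

$$J=\lceil\tfrac12\log_2(1/\kappa)\rceil,\qquad e_n=(J+1)\sqrt\kappa .$$

Then $2^J\le n$, and $2^{-J}$, $2^J\kappa$ and $1/n$ are all $O(e_n)$. It suffices to prove the theorem with error $O(e_n)$.

Condition on the events of Lemmas 3 and 5. Since $\kappa'=O(\kappa)$, all tests in $\Phi$ are accurate. Neither event depends on a utility, so the rest of the argument applies to all utilities at once. Fix a $(1/x)$-convex $g$, and put

$$M^*=\mathbb E\max_{1\le s\le K}g(s)\Pi(s).$$

**Step 1: no comparator earns much more than $M^*$.** Let $h$ be a comparator with ranking $r$ and size $s(x)$. We first move its size to the grid.

Call a pair of consecutive grid points $k<k'$ *steep* if $g(k)-g(k')>2^{-J}$. There are at most $2^J$ steep pairs. If $k\le s(x)<k'$, put $\sigma(x)=k$ when the pair is steep, and $\sigma(x)=k'$ otherwise. If $s(x)=K$, put $\sigma(x)=K$. In all cases,

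$$g(s)\mathbf 1\{r\le s\}\le g(\sigma)\mathbf 1\{r\le\sigma\}+2^{-J}+\mathbf 1\{r\text{ lies strictly between the points of a steep pair}\}.$$

For $r=r(x,y)$, the last term has mean $O(2^J\kappa)$ by Lemma 3.

The size $\sigma$ is a non-decreasing function of $s$ that is constant on each interval $[k,k')$. So every event $\{\sigma\ge k_1\}$ is empty or equals $\{s\ge k\}$ for some $k\in S$. Apply Lemma 2 with $\Sigma=S$, taking the indicators $\mathbf 1\{r(x,c)\le k\}$ as the nested tests. By Lemma 3, each test (5) agrees with a test (11) outside a set of instances of probability $O(\kappa)$. It is therefore accurate.

Any $k$ classes have $\pi$-probability at most $\Pi(k)$ when $k\in S$. So the quantity $M$ in Lemma 2 is at most $M^*$. By (6), $A(w_J)\le M^*+O(e_n)$. Together with the pointwise bound in Lemma 2, this gives

$$U_g(h)\le M^*+O(e_n). \tag{16}$$

**Step 2: the rounded payoff of $\hat p$ is close to $M^*$.** Now take $\Sigma=\{0,\dots,K\}$, the functions $v_k$ of Section 3.2, and $\sigma=s_g(\bar P)$. Averaging over the shuffle gives

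$$U_g(\hat p)=A\big(g(\sigma)v_\sigma\big).$$

By Lemma 4 and (13), each test (5) is uniformly within $1/n$ of a test (14), so it is accurate. In Lemma 2 we now have $M=M^*$. The optimality of $\sigma$ for $\bar P$ and (12) give

$$B(w_J)\ge\mathbb E\,g(\sigma)\Pi(\sigma)-2^{-J}\ge M^*-1/n-2^{-J}.$$

Hence (6) yields

$$|A(w_J)-M^*|=O(e_n). \tag{17}$$

The pointwise bound in Lemma 2 also shows that $U_g(\hat p)\le A(w_J)+2^{-J}$.

**Step 3: the actual payoff is not much below the rounded one.** The test $w_J$ credits the learner with the classes between positions $\sigma$ and $\sigma_J$, which it does not predict. We show that these classes rarely contain the label.

For $1\le i\le2^J$, put $a=i2^{-J}$ and let $G_i$ be the event $\{a_J=a\}$. On $G_i$, the size $\sigma_J$ is a constant $k$. By the optimality of $\sigma$,

$$a\bar P(k)\le g(k)\bar P(k)\le g(\sigma)\bar P(\sigma)\le a\bar P(\sigma)+2^{-J}.$$

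Thus $\bar P(k)-\bar P(\sigma)\le1/i$. Let $t=\tilde k\in S'$. By (12) and $i\le n$,

$$\Pi(t)-\Pi(\sigma)\le1/i+1/n\le2/i.$$

It follows that $\ell_{t,i}(\pi)\le\sigma$ on $G_i$. This holds by the definition of $\ell_{t,i}$ if $\sigma\le t$, and trivially otherwise. Define

$$\psi_i=a\,\mathbf 1_{G_i}\,(v_t-v_{\ell_{t,i}(\pi)}).$$

By (13), on $G_i$ we have

$$g(\sigma)v_\sigma\ge a\,v_{\ell_{t,i}(\pi)}\ge w_J-1/n-\psi_i.$$

Outside the events $G_i$ we have $w_J=0$.

By Lemma 4, $\psi_i$ is a multiple of a test (15), so it is accurate. Moreover,

$$B(\psi_i)\le a\cdot\frac2i\,\Pr(G_i)=2^{1-J}\Pr(G_i).$$

The events $G_i$ are disjoint. Therefore $\sum_iA(\psi_i)\le2^{2-J}+O(2^J\kappa)$, and

$$U_g(\hat p)\ge A(w_J)-O(e_n).$$

Steps 2 and 3 show that $|U_g(\hat p)-M^*|=O(e_n)$. Together with (16), this proves the first inequality of the theorem. The second follows because, by (12), $\mathbb E\max_sg(s)\bar P(s)$ is within $1/n$ of $M^*$. ∎

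## 4 Related work

The closest work on set-valued prediction is that of Mortier et al. (2021), which extends the $F_\beta$ algorithm of Del Coz et al. (2009) and covers the utilities of Zaffalon et al. (2012). The notion of $(1/x)$-convexity and the content of Lemma 1 are theirs. They use them to shorten inference for given probabilities, whereas we use them to learn the probabilities. Cortes et al. (2024) learn instance-dependent set sizes, but their cost of size is fixed before training.

Omniprediction was introduced by Gopalan et al. (2022). The plan of our proof, which tests the predictor against its own decisions and against those of the comparators, comes from Gopalan et al. (2023). For two classes, Okoroafor et al. (2025) obtain the rate $\tilde O(n^{-1/2})$ for proper losses with randomized predictors, using a reduction to threshold tests. Noarov and Roth (2026) study how to obtain optimal rates with deterministic predictors.

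For many classes, general guarantees are much weaker. Hu et al. (2026) obtain a sample size of roughly $\varepsilon^{-(K+1)}$. The preprint *The Sample Complexity of Multi-Class Omniprediction* (2026) studies the general problem through covering bounds whose exponents also grow with $K$. For all bounded proper losses and constant comparators, the optimal online regret over $T$ rounds is of order $\sqrt{KT}$ (Luo et al., 2024). These results concern broader families of losses than ours. Theorem 1 identifies a large natural family for which the dependence on $K$ disappears and the two-class rate is recovered.

Other guarantees restrict the decision makers. Decision calibration (Zhao et al., 2021) has complexity polynomial in the numbers of classes and actions, and here there are $2^K-1$ actions. Hegazy et al. (2025) study calibration relative to classes of utilities. Noarov et al. (2025) make forecasts unbiased on any given finite collection of events, with a bias that shrinks with the frequency of the event. Lemma 5 is a variant of their guarantee.

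Such methods handle a finite list of utilities at a cost logarithmic in its length. They do not extend to a continuous family by approximation, because rule (1) is discontinuous in $g$. Theorem 3(a) shows that this obstacle is real. Lemma 2 overcomes it by chaining, in the sense of Dudley (1967), along the values of $g$. The bound on its increments through expected utility, the flattening in Section 3.2, and the lower bound in Theorem 3(a) appear to be new.

## 5 Conclusion

One randomized probability estimate can serve all $(1/x)$-convex set-based utilities. Against a finite pool of classifiers, it does so at nearly the rate needed for a single utility, whatever the number of classes. Allowing one violation of $(1/x)$-convexity raises the worst-case sample size to the order of the number of classes.

Three questions remain open. We do not know whether a deterministic classifier can attain the same guarantee, nor whether the logarithmic factors in $n$ are necessary. Finally, the running time of our algorithm is a polynomial of high degree, and we have not evaluated it experimentally. A version whose running time is sublinear in the number of classes would be of particular interest.

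## A Upper bound for arbitrary utilities

We prove Theorem 3(b). Put $\kappa=(K\log(nK)+\log(N/\delta))/n$, and assume that $\kappa<1$, since otherwise there is nothing to prove. We use two standard facts.

- A collection of $L$ linear forms on $\mathbb R^K$ has at most $(2L+1)^K$ sign patterns.
- Let a family of events have growth function $\Gamma$. With probability at least $1-\delta/2$, every event in the family that contains none of $n$ independent sample points has probability $O((\log\Gamma(2n)+\log(2/\delta))/n)$ (Blumer et al., 1989).

*The learner's sizes.* Flatten with the full grid $S=\{0,\dots,K\}$, so that no shuffling occurs. The numbers $\bar P(s)$ range over a set of size $(nK)^{O(1)}$. The size $s_g(\bar P)$ is determined by the signs of the forms

$$g(s)\bar P(s)-g(s')\bar P(s'),$$

which are linear in $g$. So there are $(nK)^{O(K)}$ different maps $\pi\mapsto s_g(\bar P)$.

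*The comparators' sizes.* By the same argument, for each $j$ the maps $x\mapsto s_g(q_j(x))$ have $(nK)^{O(K)}$ different restrictions to any $2n$ instances. Choose one representative for each restriction to the first $n$ examples. Apply the second fact to the disagreement events of two such maps with the same $j$. With probability at least $1-\delta/2$, every map differs from its representative on an event of probability $O(\kappa)$.

*The tests.* For each of the learner's maps and each representative, with size $s$ and corresponding ranking $r$, include the tests $\mathbf 1\{r(c)\le s\le k\}$ for $1\le k\le K$. Run the algorithm of Section 3.3 on the remaining $n$ examples. By Lemma 5, with probability at least $1-\delta/2$, all these tests have $|A-B|=O(\sqrt\kappa)$.

With $g(K+1)=0$, every utility satisfies

$$g(s)\mathbf 1\{r(c)\le s\}=\sum_{k=1}^K\big(g(k)-g(k+1)\big)\mathbf 1\{r(c)\le s\le k\}.$$

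The coefficients are non-negative and sum to at most one. So the payoffs of the learner and of all representatives also have $|A-B|=O(\sqrt\kappa)$, for every $g$.

The believed payoff of a representative is at most $M^*=\mathbb E\max_sg(s)\Pi(s)$. By (12), the believed payoff of the learner is at least $M^*-1/n$. Hence, for all $g$ and $j$,

$$U_g(q_j)\le M^*+O(\sqrt\kappa)\le U_g(\hat p)+O(\sqrt\kappa).\qquad∎$$
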